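# A Short Inductive Proof of the Send/Skip Certificates for Event-Triggered LQG Control under Unreliable Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon event-triggered linear-quadratic control over an i.i.d. erasure channel, with a scheduler that plans its remaining decisions as a fixed binary sequence. For this problem, Hashemi and Maity bounded the benefit of a transmission attempt between two quadratic functions of the current error, and so obtained certificates for sending and for skipping. We prove their theorem by a single backward induction, which tracks how the optimal cost changes when a rank-one matrix is added to the error's second moment. The proof needs no expansion of the error, no survival indicators, and no comparison of optimal schedules. It also improves the lower bound, and the two resulting matrices are the best possible among those independent of the communication penalty. A separate short argument gives an exact mixed-integer linear program (MILP) with one binary variable per time step.

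## I. INTRODUCTION

In a networked control system, each measurement sent to the controller improves the state estimate but consumes a communication resource. Event-triggered control weighs these two effects. In the linear-quadratic Gaussian (LQG) setting, certainty equivalence leaves a scheduling problem for the estimation error [1], [2]. The decision at each step is then governed by the cost difference between skipping and sending [3]. This difference is expensive to compute, so explicit bounds on it are useful.

Hashemi and Maity obtained a MILP and one-step send/skip certificates for a receding-horizon scheduler, first for a lossless channel [4] and then for an erasure channel [5]; see also [6]. Our subject is the certificate theorem [5, Theorem 1]. Its proof selects an optimal schedule for each first action and evaluates it under the other action. It then solves the random error recursion over the whole horizon, using survival indicators and weighted noise sums. The noise sums are removed from the expected cost difference, and the remaining tail is estimated once for each bound. A later treatment of lossless multi-agent systems [7, Section III] also holds the future decisions fixed, and works from a closed-form covariance expansion. (Our comparison is with the proofs in [5] and [7]; we did not have the texts of [4] and [6].)

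In this note, the argument involves only one time step. An attempt costs $\lambda$ and multiplies the error's second moment by the loss probability. Skipping and attempting therefore evaluate the *same* value function at two matrices whose difference has rank at most one. The dynamics preserve such differences, so one induction gives both bounds. The entire proof consists of Proposition 1 and Appendix A.

The tools are classical. Treating measurement scheduling as deterministic control of a covariance goes back to Meier, Peschon, and Dressler [8]. Leong, Dey, and Quevedo [9, Lemma IV.2] use backward induction to show that the value function of a related packet-drop problem is monotone in the covariance. Our induction is a two-sided quantitative version of that idea. The second-moment recursion also appears in [5], and we rederive it below.

Sections II and III describe the model and the controller. Section IV states the results, Section V works through an example, and Section VI concludes. The theorems are proved in the appendices.

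*Notation.* We write $\|x\|_M^2:=x^\top Mx$, and $M\preceq N$ when $N-M$ is positive semidefinite. The trace is $\operatorname{tr}(\cdot)$, and $0^0:=1$.

## II. PROBLEM FORMULATION

As in [5], the plant is
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n .
$$
The disturbances $w_t$ are i.i.d. with mean zero and covariance $\Sigma^w$. They need not be Gaussian. At time $t$ the scheduler attempts a transmission ($\theta_t=1$) or skips ($\theta_t=0$). The controller receives $x_t$ exactly when $\theta_t\delta_t=1$, where the $\delta_t$ are i.i.d. Bernoulli variables with mean $p\in[0,1]$. We set $q:=1-p$. The initial state has a finite second moment, and the initial state, disturbances, and channel are mutually independent.

The performance index is
$$
\mathbb E\Big[\sum_{t=0}^{T-1}\big(\|x_t\|_Q^2+\|u_t\|_R^2+\lambda\theta_t\big)+\|x_T\|_{Q_T}^2\Big],
$$
with $Q,Q_T\succeq0$, $R\succ0$, and $\lambda\ge0$.

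## III. OPTIMAL CONTROLLER

We recall how [5], following [1], [2], arrives at its scheduling problem. The controller is $u_t=-L_t\hat x_t$, where $P_T=Q_T$ and
$$
\begin{aligned}
S_t&=R+B^\top P_{t+1}B, & L_t&=S_t^{-1}B^\top P_{t+1}A,\\
\Gamma_t&=L_t^\top S_tL_t, & P_t&=Q+A^\top P_{t+1}A-\Gamma_t .
\end{aligned}
$$
The estimate $\hat x_t$ equals $x_t$ after a delivery and $A\hat x_{t-1}+Bu_{t-1}$ otherwise. Put $e_t:=x_t-\hat x_t$. Up to a constant, the performance index becomes $\mathbb E\sum_t(\|e_t\|^2_{\Gamma_t}+\lambda\theta_t)$.

The certificate theorem is a statement about this reduced cost. Our proofs use nothing from this section except $\Gamma_t\succeq0$.

## IV. COMMUNICATION PROTOCOL

Fix a time $k<T$. Let $e$ be the prediction error observed before the decision at time $k$, denoted $e_k^s$ in [5]. It is independent of $(w_t,\delta_t)_{t\ge k}$, so we condition on it and treat it as a fixed vector. The scheduler chooses a deterministic sequence $\Theta=(\theta_k,\dots,\theta_{T-1})\in\{0,1\}^{T-k}$ to minimize
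$$
J(\Theta):=\mathbb E\sum_{t=k}^{T-1}\big(\|e_t\|_{\Gamma_t}^2+\lambda\theta_t\big),
$$
where
$$
e_k=(1-\theta_k\delta_k)e,\qquad e_{t+1}=(1-\theta_{t+1}\delta_{t+1})(Ae_t+w_t).
\tag{1}
$$
The benefit of an attempt is
$$
\mathrm{Ben}_k(e):=\min_{\Theta:\,\theta_k=0}J(\Theta)-\min_{\Theta:\,\theta_k=1}J(\Theta).
$$
We first express both minima through one function.

**Proposition 1 (Value recursion).** *For $X\succeq0$, write $X^+:=AXA^\top+\Sigma^w$. Define $C_T:=0$ and*
$$
C_t(X):=\operatorname{tr}(\Gamma_tX)+\min\big\{C_{t+1}(X^+),\ \lambda+C_{t+1}(qX^+)\big\}.
\tag{2}
$$
*Then*
$$
\mathrm{Ben}_k(e)=C_k(ee^\top)-C_k(q\,ee^\top)-\lambda .
\tag{3}
$$

*Proof.* In (1), the variables $e_t,w_t,\delta_{t+1}$ are independent, $\mathbb Ew_t=0$, and $\mathbb E(1-\theta_t\delta_t)^2=1-p\theta_t$. Hence $\Sigma_t:=\mathbb E[e_te_t^\top]$ satisfies
$$
\Sigma_k=(1-p\theta_k)\,ee^\top,\qquad \Sigma_{t+1}=(1-p\theta_{t+1})\,\Sigma_t^+ .
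\tag{4}
$$
This is a deterministic system with stage cost $\operatorname{tr}(\Gamma_t\Sigma_t)+\lambda\theta_t$. Consider its least remaining cost from $\Sigma_t=X$, excluding the charge $\lambda\theta_t$. At $t=T-1$ this is $\operatorname{tr}(\Gamma_{T-1}X)=C_{T-1}(X)$. At earlier times it obeys (2), by separating the cases $\theta_{t+1}=0$ and $\theta_{t+1}=1$. Thus the optimal cost is $C_k(ee^\top)$ with a skip at time $k$, and $\lambda+C_k(q\,ee^\top)$ with an attempt. ∎

To state the certificates, let $W_T=\underline W_T=0$ and
$$
W_t=\Gamma_t+A^\top W_{t+1}A,\qquad
\underline W_t=\Gamma_t+q\,A^\top\underline W_{t+1}A .
\tag{5}
$$
All these matrices are positive semidefinite, so $\underline W_k\succeq\Gamma_k$. The matrix $W_k=\sum_{j=0}^{T-1-k}(A^j)^\top\Gamma_{k+j}A^j$ is the Gramian used in [5].

**Theorem 1 (One-step certificates).** *In the fixed-sequence scheduling problem above, for every $p\in[0,1]$, $\lambda\ge0$, and $e\in\mathbb R^n$,*
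$$
p\|e\|^2_{\Gamma_k}-\lambda\;\le\;p\|e\|^2_{\underline W_k}-\lambda\;\le\;\mathrm{Ben}_k(e)\;\le\;p\|e\|^2_{W_k}-\lambda .
\tag{6}
$$
*Hence an attempt is optimal if $p\|e\|^2_{\underline W_k}\ge\lambda$, and in particular if $p\|e\|^2_{\Gamma_k}\ge\lambda$. A skip is optimal if $p\|e\|^2_{W_k}\le\lambda$. When one of these conditions holds strictly, the certified action is the only optimal first action.*

*Proof.* See Appendix A.

The outer bounds in (6), with their certificates, are [5, Theorem 1]. The bound with $\underline W_k$ is an improvement. It reflects the fact that later attempts may also fail, so part of the future cost of a skip cannot be avoided. The next result shows that the induction yields the best matrices.

**Theorem 2 (Sharpness).** *In the same problem, fix all data except $\lambda$. The upper bound in (6) is an equality for all sufficiently large $\lambda$, and*
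$$
\lim_{\lambda\downarrow0}\big(\mathrm{Ben}_k(e)+\lambda\big)=p\|e\|^2_{\underline W_k}.
$$
*In particular, let $p>0$ and let $M$ be a fixed symmetric matrix. If $p\,e^\top Me-\lambda$ is a lower bound on $\mathrm{Ben}_k(e)$ for all $e$ and all $\lambda>0$, then $M\preceq\underline W_k$. If it is an upper bound for all $e$ and all $\lambda>0$, then $M\succeq W_k$.*

*Proof.* See Appendix B.

When neither certificate applies, the scheduler in [5] solves a MILP. That reformulation also has a short derivation, which the theorems above do not use. For $k\le\tau\le t<T$, put $c_{t,\tau}:=\theta_\tau+\dots+\theta_t$ and
$$
g_{t,\tau}:=\operatorname{tr}\big(\Gamma_tA^{t-\tau}N_\tau(A^{t-\tau})^\top\big)\ge0,
$$
where $N_k:=ee^\top$ and $N_\tau:=\Sigma^w$ for $\tau>k$.

**Proposition 2 (Exact linear reformulation).** *For every $p\in[0,1]$, minimizing $J$ has the same optimal value and the same optimal schedules as the following program in binary $\theta$ and real $y$:*
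$$
\begin{aligned}
\min_{\theta,\,y}\quad&\sum_{k\le\tau\le t<T}g_{t,\tau}\,y_{t,\tau}+\lambda\sum_{t=k}^{T-1}\theta_t\\
\text{s.t.}\quad&y_{t,\tau}\ge q\,y_{t-1,\tau},\qquad y_{t,\tau}\ge y_{t-1,\tau}-p\,\theta_t,\\
&y_{\tau-1,\tau}=1,\qquad k\le\tau\le t<T .
\end{aligned}
\tag{7}
$$

*Proof.* Since $1-p\theta_t=q^{\theta_t}$, iterating (4) gives the expansion of [5, Proposition 2],
$$
\Sigma_t=\sum_{\tau=k}^tq^{c_{t,\tau}}A^{t-\tau}N_\tau(A^{t-\tau})^\top .
$$
So $J(\Theta)$ is the objective of (7) at $y_{t,\tau}=q^{c_{t,\tau}}$. For binary $\theta$, the function $y\mapsto\max\{qy,\,y-p\theta\}$ is nondecreasing on $\mathbb R$ and equals $q^\theta y$ on $[0,1]$. By induction on $t$, the point $y_{t,\tau}=q^{c_{t,\tau}}$ is therefore the componentwise least feasible point for the given $\Theta$. It is optimal for that $\Theta$ because $g_{t,\tau}\ge0$. ∎

**Remark 1.** With $H:=T-k$, program (7) has $H$ binary variables and $H(H+1)/2$ continuous unknowns. The one-hot encoding in [5] uses on the order of $H^3$ binary variables and is stated for $0<p<1$. We make no claim about solver times. Linearizing a product of probabilities one factor at a time is a known device in network interdiction [10] and facility location [11]. ▲

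## V. NUMERICAL EXAMPLE

Take $A=B=Q=1$ and $R=Q_T=2$, so that $P_t=2$ and $\Gamma_t=1$. Let $T-k=2$, $\Sigma^w=1$, and $p=\lambda=0.7$. Then $W_k=2$ and $\underline W_k=1.3$.

The certificates of [5] prescribe a skip for $e^2\le1/2$ and an attempt for $e^2\ge1$. Theorem 1 extends the attempt region to $e^2\ge10/13$. This is the exact threshold. Indeed, for $X\ge0$,
$$
C_k(X)=X+\min\{X+1,\ 0.7+0.3(X+1)\}=1.3X+1,
$$
so $\mathrm{Ben}_k(e)=0.91e^2-0.7$.

The example also shows why the minimization is over fixed sequences, both here and in [5]. Let $e=1$, let $w_k=\pm1$ with equal probabilities, and allow $\theta_{k+1}$ in (1) to depend on $z=e_k+w_k$. The last stage then costs $\min\{z^2,\ 0.7+0.3z^2\}$. Its mean is $0.95$ if $e_k=1$ and $1$ if $e_k=0$. A skip at time $k$ costs $1.95$, while an attempt costs $0.7+0.3(1.95)+0.7(1)=1.985$. The benefit is $-0.035$, although $p\Gamma_ke^2-\lambda=0$. Under the stated noise assumptions, even the weaker lower bound in (6) therefore fails for such feedback policies.

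## VI. CONCLUSIONS

For schedules planned as fixed sequences over an i.i.d. erasure channel, the send/skip certificates follow from one backward induction on rank-one increments of the value function. The same induction replaces $\Gamma_k$ by the discounted Gramian $\underline W_k$ in the attempt certificate. Both Gramians can be computed offline from (5), and for $p>0$ neither can be improved in (6) uniformly in the communication penalty.

## APPENDIX A: PROOF OF THEOREM 1

We show by backward induction that, for all $X\succeq0$ and $v\in\mathbb R^n$,
$$
\|v\|^2_{\underline W_t}\;\le\;C_t(X+vv^\top)-C_t(X)\;\le\;\|v\|^2_{W_t}.
\tag{8}
$$
At $t=T$ all three quantities vanish. For $t<T$, adding $vv^\top$ to $X$ raises the trace in (2) by $\|v\|^2_{\Gamma_t}$ and adds $(Av)(Av)^\top$ to $X^+$. Apply the induction hypothesis with the vectors $Av$ and $\sqrt q\,Av$. Since $0\le q\le1$, each entry of the minimum in (2) rises by an amount between
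$$
q\|Av\|^2_{\underline W_{t+1}}\quad\text{and}\quad\|Av\|^2_{W_{t+1}},
$$
and therefore so does the minimum. By (5), this proves (8).

Now take $t=k$, $X=q\,ee^\top$, and $v=\sqrt p\,e$. By (3), the middle term of (8) is $\mathrm{Ben}_k(e)+\lambda$. Together with $\underline W_k\succeq\Gamma_k$, this gives (6). The certificates follow from the sign of $\mathrm{Ben}_k(e)$. ∎

## APPENDIX B: PROOF OF THEOREM 2

By the proof of Proposition 1, $C_k(X)$ is a minimum over finitely many sequences $(\theta_{k+1},\dots,\theta_{T-1})$. The cost of each is a term independent of $\lambda$ plus $\lambda$ times its number of attempts.

*Upper bound:* For large $\lambda$, the sequence with no attempts is optimal at both $X=ee^\top$ and $X=q\,ee^\top$. Its cost satisfies (2) with the minimum replaced by the first entry. For that recursion, the induction in Appendix A gives the increment $\|v\|^2_{W_t}$ exactly. By (3), $\mathrm{Ben}_k(e)=p\|e\|^2_{W_k}-\lambda$.

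*Lower bound:* Each $C_k(X)$ is continuous in $\lambda\ge0$, so it suffices to take $\lambda=0$. Every positive semidefinite matrix is a sum of matrices $vv^\top$, so (8) shows that $C_{t+1}(qX^+)\le C_{t+1}(X^+)$. The second entry therefore always attains the minimum in (2), and the induction gives the increment $\|v\|^2_{\underline W_t}$ exactly. By (3), $\mathrm{Ben}_k(e)=p\|e\|^2_{\underline W_k}$ at $\lambda=0$.

For the two assertions about $M$, fix $e$ and, respectively, let $\lambda\downarrow0$ or take $\lambda$ large. ∎
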